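# Affine-scaling trust-region steps with interior backtracking can converge to nonstationary points on every non-box polyhedron of dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limits of the global convergence theorem of Gao and Cao for a derivative-free trust-region method with linear inequality constraints. We identify *traps*, which are nonstationary boundary points that confine the iterates from an open set of starting points. They do so with exact models, nondecreasing radii and arbitrary strictly feasible stepsizes. There are four results. Firstly, traps are detected by an explicit ratio, with sharp threshold $1/2$. Secondly, an irredundantly described full-dimensional polyhedron in $\mathbb R^n$, $n\ge3$, has a trap for some strongly convex quadratic if and only if it is not a box. In that case it has traps for an open set of such objectives. Thirdly, a Gaussian linear program with one prescribed vertex and $m\ge3n$ constraints has a trap with probability tending to one. Finally, we give explicit starting points and radii for which the method fails on a nondegenerate linear program with two variables and three constraints.

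**MSC:** 65K05; 90C05; 90C20; 90C51

**Keywords:** Affine scaling; Trust-region method; Interior backtracking; Least-squares multiplier; False convergence

## 1 Introduction

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad Ax\ge b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_1^T,\dots,a_m^T$. Write $s(x)=Ax-b$ and $\Omega=\{x:s(x)\ge0\}$. The set $\operatorname{int}(\Omega)=\{x:s(x)>0\}$ is assumed nonempty. Throughout, $f$ is a convex quadratic with Hessian $H$, and $H=0$ is allowed.

### 1.1 Affine scaling and the least-squares multiplier

Let $D=\operatorname{diag}\{s(x)\}$. Near any feasible point whose active rows are independent, the least-squares multiplier $\lambda(x)=(AA^T+D)^{-1}A\nabla f(x)$ is smooth. This multiplier and the direction $h(x)$ are the unique solution of

$$\nabla f=A^T\lambda-h,\qquad Ah=-D\lambda. \tag{2}$$

The criticality measure

$$\chi(x)=|\nabla f^Th|=\|h\|^2+\lambda^TD\lambda \tag{3}$$

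vanishes at KKT points. The trust-region subproblem of Coleman and Li [2] is

$$\begin{aligned}\min\quad&\nabla f^Tp+\tfrac12p^THp+\tfrac12\sum_{j}\frac{|\lambda_j|}{s_j}(a_j^Tp)^2\\ \text{s.t.}\quad&\|p\|_x^2:=\|p\|^2+\sum_j\frac{(a_j^Tp)^2}{s_j}\le\Delta^2.\end{aligned} \tag{4}$$

Zhu [3] combined (4) with interior backtracking. Gao and Cao [1] gave a derivative-free version, extending work on simple bounds [4]. Theorem 2 of [1] asserts that $\chi(x_k)\to0$ under standard assumptions and strict complementarity of the problem.

**Motivation** Strict complementarity normally concerns KKT points, and it holds for generic data. The proof of Theorem 3 in [1] suggests a stronger reading: the active least-squares multipliers are nonzero at every limit point of the iterates, stationary or not. That condition refers to the unknown outcome of the algorithm. We ask whether the usual condition suffices, at least for generic problems or for well-shaped feasible sets. We show that the theorem is false under the usual reading, and that the stronger hypothesis fails on open sets of problems and starting points.

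### 1.2 False convergence of interior methods

The closest earlier result is that of Wächter and Biegler [5]. They showed that a Newton direction, together with the requirement to stay interior, can defeat every choice of stepsize. We borrow this point of view. Their example has a nonlinear constraint and infeasible iterates.

Byrd, Marazzi and Nocedal [6] analyzed line-search Newton iterations attracted to singular nonstationary points. Leyffer [7] found a feasible nonstationary limit caused by a vanishing trust-region radius. Mascarenhas [8] showed that Dikin's method with stepsize $0.999$ can fail on a degenerate linear program. For simple bounds, it is known that a vanishing multiplier can force truncated steps and harm local convergence [9].

The failure studied here needs neither nonlinear constraints, degeneracy nor vanishing radii. It occurs under the following conditions.

**Assumptions**

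- (A1) The level sets of $f$ in $\Omega$ are bounded.
- (A2) The active rows are independent at every point of $\Omega$.
- (A3) At every feasible point with $\chi=0$, all active multipliers are nonzero.

With exact models, (A1) and (A2) imply assumptions (A1)–(A5) of [1]. Condition (A3) implies the usual strict complementarity.

Fix an initial radius $\Delta_0>0$. Let $\bar x\in\Omega$ have active set $\mathcal A$ with independent rows, and put $T=\ker A_{\mathcal A}$. Near $\bar x$ define

$$B(x)=H+\sum_{j\notin\mathcal A}\frac{|\lambda_j|}{s_j}a_ja_j^T,\qquad M(x)=I+\sum_{j\notin\mathcal A}\frac{a_ja_j^T}{s_j}. \tag{5}$$

If $B(\bar x)$ is positive definite on $T$, then the linear system

$$B(\bar x)\bar p+\nabla f(\bar x)=A_{\mathcal A}^T\bar\mu,\qquad A_{\mathcal A}\bar p=0 \tag{6}$$

in the unknowns $(\bar p,\bar\mu)$ is nonsingular.

**Definition 1** In this situation, $\bar x$ is a *blocking point* if exactly one index $i\in\mathcal A$ has $\lambda_i(\bar x)=0$, and

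$$\bar\mu_i>0,\qquad \bar p^TM(\bar x)\bar p<\Delta_0^2.$$

Its *ratio* is $r=|d|/\bar\mu_i$, where $d=\nabla\lambda_i(\bar x)^T\bar p$. A blocking point with $0<r<1/2$ is a *trap*.

A blocking point has $\chi(\bar x)>0$. Otherwise $(0,\lambda_{\mathcal A}(\bar x))$ would solve (6), giving $\bar\mu_i=0$.

The contributions are the following.

- A trap confines the iterates from an open set of starting points, for all strictly feasible stepsizes and all radii at least $\Delta_0$. This fails at every blocking point with $r>1/2$ (Theorems 1 and 2).
- Among irredundantly described polyhedra with $n\ge3$, boxes are the only ones without traps for strongly convex quadratics (Theorem 3).
- In a Gaussian model with a prescribed vertex and $m\ge3n$, linear programs have traps with probability tending to one (Theorem 4).
- The method fails on an explicit planar linear program satisfying (A1)–(A3), for the starting points and radii given in Theorem 5.

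Section 2 recalls the method, and Sect. 3 proves the general results. Section 4 treats the explicit example, and Sect. 5 concludes.

**Notation** $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $t_+=\max\{t,0\}$. A *box* is a product of possibly unbounded intervals in some orthonormal coordinates. A description $Ax\ge b$ is *irredundant* if no inequality can be deleted without changing $\Omega$.

## 2 The trust-region method with interior backtracking

Quadratic interpolation on a poised set reproduces $f$. The model error bounds of [1] then hold with zero error, and the actual and predicted reductions agree. Every iteration is successful, so the method takes the following form.

**Algorithm 1** (the method of [1] with exact models)

1. *Initialization.* Choose $x_0\in\operatorname{int}(\Omega)$, $\Delta_{\max}\ge\Delta_0$, $\varepsilon\ge0$ and $\alpha,\kappa_1,\theta_0\in(0,1)$.
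2. *Criticality test.* If $\chi(x_k)\le\varepsilon$, enter the termination procedure of [1]. This never happens in the results below.
3. *Direction.* Let $p_k$ solve (4) at $x_k$ with radius $\Delta_k$.
4. *Stepsize.* Take the first $\alpha_k\in\{1,\alpha,\alpha^2,\dots\}$ with $x_k+\alpha_kp_k\in\Omega$ and $f(x_k+\alpha_kp_k)\le f(x_k)+\kappa_1\alpha_k\nabla f(x_k)^Tp_k$.
5. *Update.* Set $x_{k+1}=x_k+\theta_k\alpha_kp_k$, where $\theta_k\in(\theta_0,1]$ makes $x_{k+1}$ strictly feasible. Choose $\Delta_{k+1}\in[\Delta_k,\Delta_{\max}]$ and return to step 2.

**Definition 2** A *run* is a sequence $x_{k+1}=x_k+\sigma_kp_k$ in $\operatorname{int}(\Omega)$, where $\sigma_k\ge0$ is arbitrary and $p_k$ solves (4) at $x_k$ with some radius $\Delta_k\ge\Delta_0$.

**Remark 1** Algorithm 1 generates a run as long as $\chi(x_k)>\varepsilon$. So does any variant with a different strictly feasible line search, monotone or not.

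**Remark 2** Multiplying $f$ by $t>0$ preserves runs and traps and multiplies $\chi$ by $t^2$. Thus an example can be adapted to any given tolerance $\varepsilon$.

**Remark 3** Coleman and Li [2] impose sufficient decrease conditions on the feasible step actually taken. Algorithm 1 does not enforce those conditions, and our results do not contradict their theorems.

## 3 Main results and discussion

We first describe the iteration near a blocking point. We then determine where traps occur.

### 3.1 Convergence to nonstationary points

**Lemma 1** *Let $\bar x$ be a blocking point. Let $x\to\bar x$ in $\operatorname{int}(\Omega)$ with $\lambda_i(x)\ne0$ and $s_i(x)/\lambda_i(x)^2\to0$. Then eventually (4) has a unique solution $p$, the same for all $\Delta\ge\Delta_0$. Moreover,*

$$a_j^Tp=-\frac{s_j}{|\lambda_j|}\mu_j\quad(j\in\mathcal A), \tag{7}$$

*where $(p,\mu)\to(\bar p,\bar\mu)$.*

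*Proof* The objective of (4) is convex. Its unconstrained minimizers are the vectors $p$ that satisfy (7) and $B(x)p+\nabla f(x)=A_{\mathcal A}^T\mu$ for some $\mu$.

Since $s_j/|\lambda_j|\to0$ for all $j\in\mathcal A$, this linear system tends to the nonsingular system (6). Its solution is therefore eventually unique and tends to $(\bar p,\bar\mu)$. Finally,

$$\|p\|_x^2=p^TM(x)p+\sum_{j\in\mathcal A}\frac{s_j\mu_j^2}{\lambda_j^2}\longrightarrow\bar p^TM(\bar x)\bar p<\Delta_0^2,$$

so the trust-region constraint is inactive. □

**Theorem 1** *Let $\bar x$ be a trap.*

(a) *Every neighborhood of $\bar x$ contains a nonempty open set $U\subset\operatorname{int}(\Omega)$ such that every run starting in $U$ stays in $U$, satisfies $\chi(x_k)\ge\chi(\bar x)/2$, and converges to a point that is not a KKT point.*

(b) *If $\varepsilon<\chi(\bar x)/2$, this applies to Algorithm 1, and its limit satisfies $s_i=\lambda_i=0$.*

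(c) *Every problem (1) with sufficiently close data $(A,b,f)$ has a trap near $\bar x$.*

*Proof* (a) Put $\psi=-\operatorname{sgn}(d)\lambda_i$, so that $\nabla\psi(\bar x)^T\bar p=-|d|$. Let $L=2\|\bar p\|/|d|$, and for small $\delta>0$ set

$$U=\{x\in\operatorname{int}(\Omega):\ \psi>0,\ \ s_i<\delta\psi^2,\ \ \|x-\bar x\|+L\psi<\delta\}.$$

For small $t>0$, the feasible point $\bar x-t\bar p$ satisfies these three strict inequalities. So do nearby interior points, and hence $U\ne\emptyset$. Below, $o(1)$ is uniform on $U$ as $\delta\to0$.

Let $x\in U$, and let $x^+=x+\sigma p$ be the next point of a run. Lemma 1 gives

$$s_i(x^+)=(1-\tau)s_i(x),\qquad\tau=\frac{\sigma\mu_i}{\psi(x)}.$$

Strict feasibility forces $0\le\tau<1$, and therefore $\sigma=O(\delta)$. By the mean value theorem,

$$\psi(x)-\psi(x^+)=\sigma(|d|+o(1))=(r+o(1))\,\tau\psi(x). \tag{8}$$

Since $r<1/2$, we have $\psi(x^+)\ge(1-\tau/2)\psi(x)>0$ for small $\delta$. As $(1-\tau/2)^2\ge1-\tau$, the quotient $s_i/\psi^2$ does not increase. Equation (8) also gives

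$$\|x^+-x\|\le L\bigl(\psi(x)-\psi(x^+)\bigr). \tag{9}$$

Hence $x^+\in U$. Summing (9) shows that the run has finite length, so it converges. For small $\delta$, continuity gives $\chi\ge\chi(\bar x)/2$ on the closure of $U$.

(b) Consider stepsizes $\sigma\le\psi/\mu_i=O(\delta)$. All constraints other than $i$ remain strictly satisfied; for $j\in\mathcal A\setminus\{i\}$ this follows from (7). The decrease test in step 4 also holds, because $\nabla f(\bar x)^T\bar p=-\bar p^TB(\bar x)\bar p<0$.

Thus step 4 accepts $\alpha_k>\alpha\psi/\mu_i$, and $\tau\ge\alpha\theta_0$ at every iteration. It follows that $s_i\to0$ and, by (8), that $\psi\to0$.

(c) The face with active set $\mathcal A$ persists because its rows are independent. Since $\bar p\in T$ and $d\ne0$, the function $\lambda_i$ changes sign on this face at $\bar x$. Its perturbation therefore has a nearby zero on the perturbed face. The other conditions of Definition 1 are open. □

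### 3.2 Sharpness of the threshold

The constant $1/2$ reflects the square root in the trust-region norm. It cannot be increased.

**Theorem 2** *Let $0<\theta<1$, and let $\bar x$ be a blocking point with*

$$r>r_\theta:=\frac1{1+\sqrt{1-\theta}}.$$

*Use radii in $[\Delta_0,\Delta_{\max}]$, and let each step cover the fraction $\theta$ of the distance to the boundary along $p_k$. There is a neighborhood of $\bar x$ that the iterates leave from every interior starting point. In particular, Theorem 1(a) fails at every blocking point with $r>1/2$.*

*Proof* Let $\nu\ge0$ be the multiplier of the trust-region constraint. The optimality conditions of (4) are $\nu(\Delta-\|p\|_x)=0$ and

$$(B+\nu M)p+\nabla f=A_{\mathcal A}^T\mu,\qquad\mu_j=-\frac{|\lambda_j|+\nu}{s_j}a_j^Tp\quad(j\in\mathcal A). \tag{10}$$

We claim that $(p,\mu,\nu)\to(\bar p,\bar\mu,0)$ as $x\to\bar x$, uniformly in $\Delta$. Multiplying (10) by $p^T$ gives $\nu\le\|\nabla f\|/\Delta_0$. Hence $p$, $\nu$ and $\mu$ are bounded. Also $|a_j^Tp|\le\Delta_{\max}\sqrt{s_j}\to0$ for $j\in\mathcal A$. Every limit therefore solves (6) with $B+\nu M$ in place of $B$.

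Suppose that a limit has $\nu>0$. The terms $s_j\mu_j^2/(|\lambda_j|+\nu)^2$, $j\in\mathcal A$, of $\|p\|_x^2$ then tend to zero, so $p^TMp\ge\Delta_0^2$ in the limit. But adding the penalty $\frac\nu2p^TMp$ to a minimization problem cannot increase $p^TMp$ at the minimizer. Thus $p^TMp\le\bar p^TM\bar p<\Delta_0^2$. This contradiction proves the claim.

Near $\bar x$, the first constraint met along $p$ is consequently $i$, at the small positive stepsize $(|\lambda_i|+\nu)/\mu_i$. Fix $r'\in(r_\theta,r)$ and define $\psi$ as before. In a small bounded neighborhood,

$$s_i^+=(1-\theta)s_i,\qquad\psi^+\le\psi-r'\theta(|\psi|+\nu).$$

Suppose that the iterates stay there. Then $\psi\ge0$ throughout, since a negative value would grow geometrically in modulus. Put $v=\psi/\sqrt{s_i}$ and $u=(\psi+\nu)/\sqrt{s_i}$. We have $u\ge v$, and (10) gives $u\ge\mu_i/\Delta_{\max}$. Since $1-r_\theta\theta=\sqrt{1-\theta}$,

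$$v^+\le\frac{v-r'\theta u}{\sqrt{1-\theta}}\le v-\frac{(r'-r_\theta)\theta\mu_i}{\Delta_{\max}}.$$

Thus $v$ falls by at least a fixed positive amount at each step, contradicting $v\ge0$. The last assertion follows because $r_\theta\to1/2$ as $\theta\to0$. □

### 3.3 Polyhedra that carry traps

Assume that $Ax\ge b$ is irredundant. In the relative interior of the facet $s_i=0$, only constraint $i$ is active. There we write $a=a_i$, so that $T=a^\perp$, and define

$$z(x)=\frac{M^{-1}a}{a^TM^{-1}a},\qquad\omega_j=\frac{a_j^Tz}{s_j^2},\qquad\beta_x(h,p)=\sum_{j\ne i}\omega_j(a_j^Th)_+\,a_j^Tp.$$

Note that $a^Tz=1$, and that $p^TMz=0$ for $p\in T$.

**Lemma 2** *Let $\bar x$ lie in the relative interior of the facet. Suppose that some $h,p\in T$ satisfy*

$$h^TM(\bar x)p>0,\qquad\beta_{\bar x}(h,p)>0. \tag{11}$$

*Then $\bar x$ is a trap, with ratio $1/3$, for some strongly convex quadratic.*

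*Proof* All quantities are evaluated at $\bar x$. Put

$$g=-Mh,\qquad N=\sum_{j\ne i}\frac{|a_j^Th|}{s_j^2}a_ja_j^T.$$

After multiplying $p$ by a small positive number, we have $p^TNp<h^TMp$ and $p^TMp<\Delta_0^2$. Set

$$\beta=\beta_{\bar x}(h,p),\qquad y=3\beta a-g-Np.$$

Then $y^Tp>0$. Hence $H=I-pp^T/\|p\|^2+yy^T/(y^Tp)$ is positive definite, and $Hp=y$. Take

$$f(x)=g^T(x-\bar x)+\tfrac12(x-\bar x)^TH(x-\bar x).$$

Substitution in (2) shows that $h(\bar x)=h$, $\lambda_i=0$, and $\lambda_j=-a_j^Th/s_j$ for $j\ne i$. Thus $B=H+N$, and (6) has the solution $\bar p=p$, $\bar\mu_i=3\beta>0$. Multiplying (6) by $z^T$ and using $z^Tg=0$ gives

$$3\beta=z^THp+\sum_{j\ne i}\omega_j|a_j^Th|\,a_j^Tp.$$

Along the facet, (2) reads $\nabla f(x)=\lambda_i(x)a-M(x)h(x)$ with $h(x)\in T$. Differentiate in the direction $p$ and multiply by $z^T$. The term containing the derivative of $h$ vanishes, so

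$$z^THp=d+\sum_{j\ne i}\omega_j(a_j^Th)\,a_j^Tp.$$

Since $t+|t|=2t_+$, these two identities give $3\beta=d+2\beta$. Hence $d=\beta$ and $r=1/3$. □

The next lemma shows that (11) can be avoided only by a rigid configuration of normals.

**Lemma 3** *Let $n\ge3$. Suppose that (11) has no solution $h,p\in T$ at any point of some relatively open ball in the facet. Then every $a_j$ is parallel or orthogonal to $a$.*

*Proof* Fix $x$ in the ball and $0\ne h\in T$. The linear form $\beta_x(h,\cdot)$ is nonpositive on the half-space $\{p\in T:h^TMp>0\}$. It therefore vanishes when $h^TMp=0$.

The function $\Phi(h)=\sum_{j\ne i}\omega_j(a_j^Th)_+^2$ is $C^1$, with derivative $2\beta_x(h,\cdot)$. Its derivative thus vanishes along the ellipsoid $\{h\in T:h^TMh=1\}$. This ellipsoid is connected because $\dim T\ge2$, so $\Phi$ is constant on it. By homogeneity, $\Phi(h)+\Phi(-h)=\zeta(x)h^TMh$ for a scalar $\zeta(x)$. Polarization yields

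$$\sum_{j\ne i}\omega_j(a_j^Tp)(a_j^Tv)=\zeta(x)\,p^TMv\qquad(p,v\in T).$$

On the other hand, differentiating $p^TMz=0$ in the direction $v\in T$ gives

$$p^TM\,\partial_vz=\sum_{j\ne i}\omega_j(a_j^Tp)(a_j^Tv). \tag{12}$$

Since $a^Tz=1$, we have $\partial_vz\in T$. Therefore $\partial_vz=\zeta(x)v$, and in particular $\zeta$ is smooth. Equality of mixed derivatives gives $(\partial_u\zeta)v=(\partial_v\zeta)u$ for $u,v\in T$. Taking $u$ and $v$ independent shows that $\zeta$ is constant. Thus $z(x)=z_0+\zeta x$ on the ball.

Let $\mathcal J$ index the rows that are not parallel to $a$. The identity $p^TMz=0$ becomes

$$p^T(z_0+\zeta x)+\sum_{j\in\mathcal J}\frac{(a_j^Tp)\,a_j^T(z_0+\zeta x)}{s_j(x)}=0\qquad(p\in T). \tag{13}$$

This identity is rational in $x$, so it holds on the whole hyperplane $s_i=0$ away from the poles.

Let $x$ tend to infinity in a direction $0\ne v\in T$ with $a_j^Tv\ne0$ for all $j\in\mathcal J$. The sum in (13) stays bounded, so taking $p=v$ gives $\zeta=0$. The sum then tends to zero, so $p^Tz_0=0$ for all $p\in T$. Hence $z_0=a/\|a\|^2$, and

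$$\sum_{j\in\mathcal J}\frac{(a_j^Tp)(a_j^Ta)}{s_j(x)}=0\qquad(p\in T). \tag{14}$$

On the hyperplane, the nonconstant affine functions $s_j$, $j\in\mathcal J$, are pairwise nonproportional. Indeed, suppose that $s_j=ts_l$ there. Then $t>0$, and $s_j-ts_l=t's_i$ on $\mathbb R^n$ for some $t'$. Constraint $j$ is redundant if $t'\ge0$, and constraint $l$ is redundant otherwise.

We may therefore approach a point of the hyperplane at which just one chosen $s_j$, $j\in\mathcal J$, vanishes. This shows that each numerator in (14) is zero. Choosing $p$ with $a_j^Tp\ne0$ gives $a_j^Ta=0$. □

**Theorem 3** *Let $n\ge3$ and $\Delta_0>0$, and let $Ax\ge b$ be irredundant.*

(a) *If $\Omega$ is a box, every blocking point of every convex quadratic has ratio $1$. In particular, there are no traps.*

(b) *If $\Omega$ is not a box, some facet has a dense set of points each of which is a trap for some strongly convex quadratic. For every $\varepsilon\ge0$, there is a nonempty open set of strongly convex quadratics for each of which Algorithm 1 converges to non-KKT points from a nonempty open set of starting points. If $\Omega$ satisfies (A2), almost all of these problems satisfy (A1)–(A3).*

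*Proof* An irredundant system describes a box exactly when any two rows are parallel or orthogonal.

(a) On the hyperplane $s_i=0$ near a blocking point, (2) gives $a_i^Th=0$. Any other row parallel to $a_i$ is inactive and hence has multiplier zero. So $\lambda_i=a_i^T\nabla f/\|a_i\|^2$ there, and $d=a_i^TH\bar p/\|a_i\|^2$.

Now multiply (6) by $a_i^T$. We have $a_i^T\nabla f(\bar x)=0$ and $(a_i^Ta_j)(a_j^T\bar p)=0$ for all $j$, and the other active rows are orthogonal to $a_i$. It follows that $\bar\mu_i=d$.

(b) Choose a row $a_i$ that is neither parallel nor orthogonal to some other row. By Lemma 3, condition (11) is solvable on a dense subset of facet $i$, and Lemma 2 supplies the objectives. By Remark 2 we may assume that $\chi(\bar x)>2\varepsilon$. Theorem 1 then gives both open sets.

Strong convexity implies (A1). A point with $\chi=0$ minimizes $f$ on the affine hull of a face. For fixed $H$, the multiplier vector of this minimizer is a surjective affine function of the linear term of $f$. There are finitely many faces, so (A3) fails only on a null set. □

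### 3.4 Gaussian linear programs

In Theorem 3 the objective is chosen to fit the polyhedron. We now show that traps also occur for a random linear objective.

We use the following case of Wei's theorem [10, Theorem 1.6]. There are constants $C_1,C_2>0$ such that, for $t>1$, the $l$th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $C_1tl/\sqrt n$ with probability at least $1-e^{-C_2tl}$.

Let $w_1,\dots,w_n$ be the columns of the inverse of such a matrix, and let $c$ be an independent standard Gaussian vector. To each block $W=[w_{3l-2},w_{3l-1},w_{3l}]$ we attach the *pair* $(W^TW,W^Tc)$.

**Lemma 4** *Let $\mathcal O$ be a nonempty open set of pairs $(G,\gamma)$, with $G$ positive definite of order three and $\gamma\in\mathbb R^3$. Suppose that $\mathcal O$ is invariant under separate positive scalings of $G$ and $\gamma$. The joint law of the first $J$ pairs does not depend on $n\ge3J$, and the probability $P_J$ that at least one lies in $\mathcal O$ tends to one as $J\to\infty$.*

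*Proof* The vectors $w_1,\dots,w_{3J}$ lie in the orthogonal complement of the last $n-3J$ rows. They form the basis of that space dual to the projections of the first $3J$ rows. These projections and that of $c$ are independent standard Gaussian vectors in dimension $3J$. Thus the joint law of all $w_j^Tw_l$ and $w_j^Tc$, with $j,l\le3J$, does not depend on $n$.

By rotational invariance and the singular value decomposition, we may write

$$[w_1,\dots,w_{3J}]=QK\Xi\,(\Xi^T\Xi/n)^{-1/2}. \tag{15}$$

Here $Q$ is orthogonal, and the diagonal matrix $\sqrt nK$ lists the reciprocal singular values in decreasing order. The $n\times3J$ matrix $\Xi$ and the vector $\tilde c=Q^Tc$ are standard Gaussian, and $K,\Xi,\tilde c$ are independent.

For fixed $J$, $\Xi^T\Xi/n\to I$ in probability. Hence the *auxiliary pairs*, formed from the blocks of $K\Xi$ and from $\tilde c$, converge jointly in law to the original pairs.

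Let $\xi$ be a column of $\Xi$. By (15), $\|K\xi\|$ is bounded in probability. So is $\|K\tilde c\|$, which has the same law. The Paley–Zygmund inequality gives

$$\mathbb P\bigl(\|K\xi\|^2\ge\tfrac12\|K\|_F^2\mid K\bigr)\ge\tfrac1{12},$$

so $\|K\|_F$ is bounded in probability as well. By Wei's theorem, so is $1/K_{33}$.

Let $\hat c$ consist of the first three entries of $\tilde c$, and let $\check c$ consist of the rest. Given $\eta>0$, there is $\delta>0$, independent of $J$, such that for all large $n$ the event

$$K_{33}\ge\delta,\qquad\|K\|_F\le\delta^{-1},\qquad\|K\tilde c\|\le\delta^{-1},\qquad\delta\le\|\hat c\|\le\delta^{-1} \tag{16}$$

has probability at least $1-\eta$. Condition on $K$ and $\tilde c$ satisfying (16).

Fix $(G^0,\gamma^0)\in\mathcal O$ with $\gamma^0\ne0$. By rotating $(G^0)^{1/2}$, choose a $3\times3$ matrix $R$ with

$$R^TR=G^0,\qquad R^T\hat c=t\gamma^0,\qquad t=\|\hat c\|/\|(G^0)^{-1/2}\gamma^0\|.$$

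Split one $n\times3$ block of $K\Xi$ into its first three rows $Y$ and the remaining rows $Z$. Both $\|Z\|_F^2$ and $\|Z^T\check c\|^2$ have mean at most $3\delta^{-2}$. With probability at least $1/2$, both norms are therefore at most $4/\delta$.

The entries of $Y$ are independent centered normal variables with standard deviations in $[\delta,\delta^{-1}]$, and they are independent of $Z$. Hence, for any $L\ge1$, we have $\|Y-LR\|_F\le1$ with probability at least some $q(\delta,L)>0$. When both events occur, the auxiliary pair equals

$$\bigl(L^2(G^0+O(1/L)),\ Lt(\gamma^0+O(1/L))\bigr),$$

with constants depending only on $\delta,G^0,\gamma^0$. For a large fixed $L$, it lies in a compact subset of $\mathcal O$ that does not depend on $n$ or $J$.

The $J$ blocks are conditionally independent. Letting $n\to\infty$ and applying the portmanteau theorem for closed sets, we obtain $P_J\ge1-\eta-(1-q/2)^J$. Now let $J\to\infty$ and then $\eta\to0$. □

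**Theorem 4** *Fix $\Delta_0>0$ and let $m\ge3n$. Let the entries of $A$ and $c$ be independent standard normal variables. Put $b_j=0$ for $j\le n$ and $b_j=-1$ for $j>n$, so that the origin is a vertex. With probability tending to one as $n\to\infty$, problem (1) with $f(x)=c^Tx$ satisfies (A1)–(A3) and has a trap.*

*Proof* Almost surely, any $n$ rows are independent, no $n+1$ constraint hyperplanes meet, and $c$ is not spanned by fewer than $n$ rows. This gives (A2) and (A3). By Wendel's formula [11], the rows lie in a common half-space through the origin with probability $2^{1-m}\sum_{l<n}\binom{m-1}{l}$. This tends to zero, so $\Omega$ is bounded with probability tending to one.

We first reduce the trap conditions to three dimensions. Form the vectors $w_j$ from the first $n$ rows of $A$. Consider one block, say $W=[w_1,w_2,w_3]$, with pair $(G,\gamma)$. Put $S=m-n$, and $v_j=W^Ta_j$ for $j>n$. We look for a trap with $i=1$ of the form

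$$x=Wu/S,\qquad u=(0,u_2,u_3)^T,\quad u_2,u_3>0.$$

Here $s_2=u_2/S$, $s_3=u_3/S$, and $s_j=1+v_j^Tu/S$ for $j>n$. The other slacks vanish.

Let $\Lambda=(\lambda_1,\lambda_2,\lambda_3)^T$. The second equation of (2) gives

$$h=-\frac{W\operatorname{diag}(u)\Lambda}{S},\qquad\lambda_j=\frac{v_j^T\operatorname{diag}(u)\Lambda}{Ss_j}\quad(j>n).$$

Multiplying the first equation of (2) by $W^T$ then yields

$$\bigl(I+\tilde G(u)\operatorname{diag}(u)\bigr)\Lambda=\gamma,\qquad\tilde G(u)=\frac1S\Bigl(G+\sum_{j>n}\frac{v_jv_j^T}{s_j}\Bigr). \tag{17}$$

Write $\bar p=W\pi/S$ with $\pi_1=0$. Multiplying (6) by $W^T$ gives

$$\Bigl[\operatorname{diag}\Bigl(0,\frac{|\lambda_2|}{u_2},\frac{|\lambda_3|}{u_3}\Bigr)+E\Bigr]\pi+\gamma=\bar\mu_1e_1,\qquad E=\frac1S\sum_{j>n}\frac{|\lambda_j|}{s_j}v_jv_j^T. \tag{18}$$

Moreover,

$$d=\pi_2\,\partial_{u_2}\lambda_1+\pi_3\,\partial_{u_3}\lambda_1,\qquad\bar p^TM\bar p=\frac1S\Bigl(\pi^T\tilde G\pi+\frac{\pi_2^2}{u_2}+\frac{\pi_3^2}{u_3}\Bigr). \tag{19}$$

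Next consider the limiting system, in which $\tilde G=G$ and $E=0$. Take

$$G^0=\begin{pmatrix}14&3&-2\\3&1&0\\-2&0&1\end{pmatrix},\qquad\gamma^0=\begin{pmatrix}5\\2\\-2\end{pmatrix}.$$

The matrix $G^0$ is positive definite, and

$$\lambda_1=5-\frac{6u_2}{1+u_2}-\frac{4u_3}{1+u_3}.$$

At $u_2=u_3=1$ we find $\Lambda=(0,1,-1)^T$, $\pi=(0,-2,2)^T$, $\bar\mu_1=5$ and $d=1$. Thus

$$\lambda_1=0,\qquad\lambda_2\lambda_3\ne0,\qquad0<|d|<\bar\mu_1/2. \tag{20}$$

Let $\mathcal O$ be the set of pairs for which the limiting system satisfies (20) at some $u_2,u_3>0$. It is nonempty, and it is open because $d\ne0$. It is scale invariant, since $(G,\gamma,u)\mapsto(tG,t'\gamma,u/t)$ preserves (20) for $t,t'>0$.

We now return to the full system. Given the first $n$ rows and $c$, the $v_j$ are independent with law $N(0,G)$. For a fixed pair in $\mathcal O$, as $S\to\infty$,

$$S^{-1}\sum_{j>n}v_jv_j^T\to G,\qquad S^{-2}\sum_{j>n}\|v_j\|^3\to0$$

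in probability. Near a solution $u$ of (20), it follows that $\max_{j>n}|s_j-1|\to0$, $\tilde G\to G$ in $C^1$, and $E\to0$, in probability. Since $d\ne0$, the zero of $\lambda_1$ persists. So, with probability tending to one, (17)–(19) satisfy (20) at a feasible point with $\bar p^TM\bar p<\Delta_0^2$.

It remains to check the other active multipliers. For $4\le j\le n$, equation (2) gives

$$\lambda_j=w_j^Tc+w_j^Th-\sum_{l>n}\lambda_l\,w_j^Ta_l.$$

The point just found can be chosen as a function of $A$ and $\gamma$, and these also determine the last two terms. Given $A$ and $\gamma$, the variable $w_j^Tc$ is normal with positive variance. Hence these multipliers are almost surely nonzero, and the point is a trap.

The same argument applies to each of the first $J$ blocks. The joint law of their pairs does not depend on $n$, so dominated convergence gives $\liminf_n\mathbb P(\text{a trap exists})\ge P_J$. Lemma 4 completes the proof. □

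## 4 An explicit example

The sets of starting points in Sect. 3 may be small. In the following problem, every compact subset of a half-strip consists of failing starting points once the radius is large enough. With $x=(t,v)^T$, consider

$$\min\ 3t+v\quad\text{s.t.}\quad t\ge-1,\quad-t\ge-1,\quad v-t\ge0. \tag{21}$$

Put $y=v-t$, so that $f=4t+y$. The solution is $(-1,-1)^T$, with value $-4$ and multipliers $(4,0,1)$. The only other zero of $\chi$ is $(1,1)^T$, with multipliers $(0,-4,1)$. Assumptions (A1)–(A3) hold.

**Theorem 5** *Let $0<t_0<1$, $y_0>0$ and*

$$\Delta_0^2\ge20+\frac{3(1+2y_0)(4+3y_0)^2y_0}{2t_0^4}. \tag{22}$$

*Then every run for (21) from $x_0=(t_0,t_0+y_0)^T$ satisfies $f(x_k)>0$ and $\chi(x_k)\ge4(1-t_0^2)$ for all $k$. If $\varepsilon<4(1-t_0^2)$, Algorithm 1 never stops and converges to the origin, where $\chi=4$.*

*Proof* Let $e=4-2t^2+(3-t^2)y$, so that $2t^2<e\le4+3y$ in the interior. Substitution in (2) verifies

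$$\lambda=\frac1e\bigl((1-t)(4+3y),\ -(1+t)(4+3y),\ 2t^2\bigr)^T$$

and

$$\chi=\frac{4(1-t^2)(4+3y)+2t^2y}{e}\ge4(1-t^2).$$

The objective of (4) is separable in $(t,y)$. For $t>0$, its unconstrained minimizer is

$$p_t=-\frac{2e(1-t^2)}{(4+3y)(1+t^2)},\qquad p_y=-\frac y{\lambda_3}.$$

Since $|p_t|\le2(1-t^2)$,

$$\|p\|_x^2=p_t^2+(p_t+p_y)^2+\frac{2p_t^2}{1-t^2}+\frac{p_y^2}y\le20+\frac{(1+2y)(4+3y)^2y}{4t^4}. \tag{23}$$

We prove by induction that

$$0<t\le t_0,\qquad0<y\le y_0,\qquad\frac y{t^3}\le\frac{y_0}{t_0^3},\qquad\frac y{t^4}\le\frac{6y_0}{t_0^4}. \tag{24}$$

Under (24), inequalities (22) and (23) show that $p$ solves (4). For a stepsize $\sigma=\tau\lambda_3$,

$$y^+=(1-\tau)y,\qquad t^+=(1-\tau\phi)t,\qquad\phi=\frac{4t(1-t^2)}{(4+3y)(1+t^2)}.$$

Strict feasibility gives $0\le\tau<1$. Also $0<\phi\le\min\{t,1/3\}$, because

$$1+t^2-3t(1-t^2)=(t-\tfrac12)^2(3t+4)+\tfrac t4>0.$$

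By Bernoulli's inequality, $y/t^3$ does not increase. If $t\le1/4$, neither does $y/t^4$. If $t>1/4$, then $t^+>1/6$, and so $y^+/(t^+)^4\le6y_0/t_0^3$. This proves (24), and with it the bounds on $f$ and $\chi$.

In Algorithm 1, the largest feasible stepsize is $\lambda_3<1$, and the decrease test always holds. Hence $\tau\ge\alpha\theta_0$, and $y_k\to0$. The decreasing sequence $t_k$ cannot have a positive limit, since $\tau\phi$ would then be bounded away from zero. □

**Remark 4** The values $x_0=(0.9,1)^T$ and $\Delta_0=6$ satisfy (22). For a linear objective and $\kappa>0$, replacing $(A,b,x,\Delta)$ by $(\kappa A,\kappa^2b,\kappa x,\kappa\Delta)$ divides $\lambda$ by $\kappa$, multiplies $p$ by $\kappa$, and preserves $\chi$. Taking $\kappa=1/3$ gives a failure with the values $\Delta_0=2$ and $\varepsilon=10^{-8}$ used in [1].

**Remark 5** In (21), $\lambda_3$ has a double zero along the edge $y=0$, but the failure does not depend on this. For the objective $\frac{37}{12}t+v$, we have on that edge

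$$\lambda_3=1-\frac{49(1-t^2)}{24(2-t^2)}.$$

This vanishes at $t=1/5$, where $\bar p=-\frac{588}{325}(1,1)^T$, $\bar\mu_3=1$, $r=5/13$ and $\bar p^TM\bar p<16$. So this point is a trap for $\Delta_0\ge4$. By Theorem 1(c), an open set of planar linear programs has traps.

## 5 Conclusions

We have shown that convergence of the method of [1] to stationary points does not follow from nondegeneracy and the usual strict complementarity.

1. The obstruction is an active least-squares multiplier that vanishes at a nonstationary point. At a blocking point with $0<r<1/2$, no strictly feasible stepsize rule removes it while the radii stay at least $\Delta_0$. The constant $1/2$ is sharp.
2. For irredundant descriptions with $n\ge3$, a global convergence theorem for Algorithm 1 that covers strongly convex quadratics, even generic ones, can hold only on boxes. On boxes we have proved the absence of traps, not global convergence.
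3. In the Gaussian model of Theorem 4, linear programs have traps with probability tending to one. This does not estimate the probability of failure from a given starting point, which remains open.
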